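# The Price of Misspecification in Strongly Convex Compositional Optimization with T Nonexpansive Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each level of a compositional problem has a parameter that must be learned, the learning errors accumulate with depth. Yang, Fang, and Shanbhag (2024) showed that strongly convex $T$-level problems retain the mean squared error $O(1/K)$, with a constant that depends on $T$. We determine the best possible constant, up to numerical factors, for smooth nonexpansive levels, unrestricted parameter dimension, and budgets above a polynomial threshold. Suppose that the objective is $\sigma$-strongly convex and that $K$ simulation samples and $K$ learning samples are available per level. The minimax error is of order $T^3/(\sigma^2K)$ with known parameters and $T^4/(\sigma^2K)$ with parallel learners. It falls to $T^{7/2}/(\sigma^2K)$ if learning samples can be moved between levels, and to $T^3\ln^2T/(\sigma^2K)$ if simulation samples can be moved as well. Misspecification therefore costs a factor that grows with depth under every allocation rule. We also give matching bounds for unequal budgets. For parallel learners, the $T^4$ lower bound holds for infinitely many $K$ on a single instance whose levels are known and affine in the parameters.

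**Keywords:** stochastic optimization · compositional optimization · misspecification · minimax lower bounds

## 1. Introduction

Stochastic approximation (Robbins and Monro 1951) assumes that one can sample from the model being optimized. In a misspecified problem, the model has parameters that are themselves being learned. Yang, Fang, and Shanbhag (2024), henceforth YFS, introduced the multilevel version of this problem:

$$\min_{x\in X}\ F(x)= f^{(1)}\big(f^{(2)}(\cdots f^{(T)}(x;\theta_T^*)\cdots;\theta_2^*);\theta_1^*\big),\qquad \theta_j^*=\arg\min_{\theta\in\Theta_j}\varphi^{(j)}(\theta).\tag{1.1}$$

Each level $f^{(j)}$ is accessed through noisy *simulation* calls. Each strongly convex function $\varphi^{(j)}$ is accessed through noisy *learning* calls.

For strongly convex $F$, the m-TSCGD scheme of YFS has mean squared error $O(1/K)$ after $K$ iterations, which is also the order with known parameters. Their Remark 4.1 points out that the hidden constant grows with $T$. We ask how small this constant can be made, and whether it can match the correctly specified one.

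The answer depends on how samples may be distributed. With budgets of $K$ simulation calls and $M$ learning calls per level, we distinguish three regimes.

(i) *Parallel regime.* Each learner receives at most $M$ calls. This covers m-TSCGD, as well as estimate-then-optimize methods with $M$ observations per parameter.

(ii) *Mixed regime.* The $TM$ learning calls may be distributed freely, but each level receives at most $K$ simulation calls.

(iii) *Pooled regime.* Both the $TM$ learning calls and the $TK$ simulation calls may be distributed freely.

### 1.1. Motivating Applications

(A) *Multiperiod models.* In a finite-horizon recursion, each period is a level and may have its own demand or cost parameter. Dependence on $T$ then describes how data requirements grow with the horizon.

(B) *Chains of simulators.* The components of a large model may be calibrated and simulated separately. The three regimes measure the value of sharing a data collection budget, a computing budget, or neither.

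### 1.2. Related Work

**1.2.1. Misspecification.** Jiang and Shanbhag (2016) analyzed coupled learning and optimization for single-level stochastic problems. Ahmadi and Shanbhag (2020) and Ho-Nguyen and Kılınç-Karzan (2019) treated deterministic and online variants. The closest work is YFS, whose model and assumptions we use.

**1.2.2. Multilevel Compositional Methods.** Yang et al. (2019) gave rates for correctly specified $T$-level problems. Later schemes have exponents independent of $T$ (Balasubramanian et al. 2022; Jiang et al. 2022, 2026). Zhang and Lan (2020) proved upper and lower bounds for convex compositions. These works have no learning oracle.

**1.2.3. Bias Reduction and Sample Allocation.** Our upper bounds use multilevel Monte Carlo (Giles 2008, Blanchet and Glynn 2015). Asi et al. (2021) applied it to minimizers of strongly convex functions, with the same squared logarithm that appears in our pooled rate at $M=K$. In nested simulation, Liu (2027) showed that unequal replication can beat equal replication, and Nguyen (2026) proved multiscale lower bounds for adaptive allocation. Those problems have one sampling resource.

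We also borrow the soft covering idea of Wyner (1975), the hidden directions and median selection of Nemirovski and Yudin (1983), and an interpolation theorem of Taylor et al. (2017). Nesting infinitely many scales to obtain a fixed hard instance is also the approach of Hinder and Jiang (2026).

**1.2.4. Novelty.** To our knowledge, these are the first minimax bounds that separate (1.1) from its correctly specified counterpart by a factor growing with depth. They also quantify an interaction between the two oracles: a precisely learned parameter is useful only if its level is also simulated precisely. This interaction produces the exponent $7/2$, and it determines how quickly extra learning data remove the logarithmic loss.

### 1.3. Gaps, Contributions, and Outline

Equal exponents in $K$ leave open whether misspecification is free. For strongly convex objectives, nonexpansive levels, and sufficiently large budgets, we establish the following.

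(i) *Lower bounds.* We prove lower bounds in $(T,K,M,\sigma)$ for all adaptive randomized algorithms in each regime. They hold even when learning is Gaussian mean estimation in logarithmic dimension.

(ii) *A fixed hard instance.* The constant hidden in Theorem 4.2 of YFS is at least of order $T^4/\sigma^2$. No change of step-sizes or update rules can lower it while each learner receives one sample per iteration.

(iii) *A matching scheme.* One algorithm, with an allocation suited to each regime, attains all of the minimax lower bounds.

**1.3.1. Organization and Notation.** Section 2 states the model and the rates. Section 3 presents the lower bounds, Section 4 presents the scheme, and Section 5 concludes. Proofs are in the e-companion that follows the references.

Vectors carry the Euclidean norm and matrices the operator norm. We write $\nabla f$ for the transposed Jacobian in the first argument, and $\Pi_X$ for projection onto $X$. The symbols $\lesssim,\gtrsim,\asymp$ hide numerical constants only. In our proofs, $O(\cdot)$ hides a polynomial in $T$, $1/\sigma$, and the width $d$ defined below.

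## 2. The Model and Its Minimax Rates

Fix $T\ge2$, $d\ge3$, and $\sigma\in(0,1]$. Level $j$ maps $\mathbb R^{d_j}\times\Theta_j$ to $\mathbb R^{d_{j-1}}$, where $d_0=1$ and $d_j\le d$. The sets $X$ and $\Theta_j$ are closed, convex, and known. The dimension of $\Theta_j$ is arbitrary.

**Sampling oracle (SO).** Each call uses fresh, independent randomness.

(i) A simulation call at $(j,y,\theta)$ returns unbiased samples $f^{(j)}_\omega(y;\theta)$ and $\nabla f^{(j)}_\omega(y;\theta)$ of the value and the Jacobian.

(ii) A learning call at $(j,\theta)$ returns an unbiased sample $\nabla\varphi^{(j)}_\xi(\theta)$ of the gradient.

**Assumption 2.1.** *The following hold for all levels and all arguments.*

(i) $\mathbb E\|\nabla f^{(j)}_\omega(y;\theta)\|^4\le1$ *and* $\mathbb E\|f^{(j)}_\omega(y;\theta)\|^4\le10^4$.

(ii) $\nabla f^{(j)}$ *is $10$-Lipschitz in $y$ and in $\theta$. For $j\ge2$, $f^{(j)}$ is $1$-Lipschitz in $\theta$.*

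(iii) $\varphi^{(j)}$ *is $1$-strongly convex on $\Theta_j$, and* $\mathbb E\|\nabla\varphi^{(j)}_\xi(\theta)\|^4\le1$.

(iv) $\langle\nabla F(x)-\nabla F(x'),x-x'\rangle\ge\sigma\|x-x'\|^2$ *on $X$.*

Parts (i)–(iii) are Assumptions 4.1 and 4.2 of YFS with numerical values for the constants. Part (iv) implies their condition (3.2) with $\sigma/2$. Part (i) makes each level nonexpansive, so depth does not amplify errors geometrically.

Budgets must be respected on every run. In a given regime, the minimax risk is

$$\mathcal R=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\|\hat x-x^*\|^2,$$

where $x^*$ solves (1.1) and instances satisfy Assumption 2.1. In the *correctly specified* regime, the algorithm is given all $\theta_j^*$. We set $N=K$ in that regime and $N=\min\{K,M\}$ in the others.

**Theorem 2.1** (Minimax Rates). *There is a threshold $N_0$, polynomial in $(T,d,1/\sigma)$, such that for $N\ge N_0$ the quantity $\sigma^2\mathcal R$ has the following order, up to numerical constants.*

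| Regime | General budgets | $M=K$ |
|---|---|---|
| Correctly specified | $\dfrac{T^3}{K}$ | $\dfrac{T^3}{K}$ |
| Parallel | $\dfrac{T^3}{K}+\dfrac{T^4}{M}$ | $\dfrac{T^4}{K}$ |
| Mixed | $\dfrac{T^3}{K}+\dfrac{T^{7/2}}{\sqrt{KM}}+\dfrac{T^3\ln^2T}{M}$ | $\dfrac{T^{7/2}}{K}$ |
| Pooled | $T^3\Big(\dfrac1K+\dfrac1M\Big)\Big(1+\dfrac{\ln T}{\ln(2+M/K)}\Big)^2$ | $\dfrac{T^3\ln^2T}{K}$ |

*The first two rows hold whether or not simulation calls are pooled.*

This result combines Theorems 3.1 and 4.1 below.

**Remark 2.1.** Shifting the output of an inner level can move $\nabla F$ by about $T$ times the shift. Simulation errors are centered, so $T$ of them add up to $\sqrt{T/K}$. Learning errors can create biases that point the same way and add up to $T/\sqrt M$. This accounts for the first two rows.

**Remark 2.2.** In the parallel and mixed regimes, misspecification costs only a constant factor exactly when $M\gtrsim TK$. Thus about $T$ learning samples are needed per simulation sample. In the pooled regime, $M=T^aK$ suffices for any fixed $a\in(0,1]$, with a loss of order at most $a^{-2}$.

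## 3. Lower Bounds

We first build a composition that amplifies small offsets in its inner levels. We then hide the offsets behind the learning problems.

### 3.1. A Family of Hard Compositions

Let $\varepsilon=1/(8T)$, $\rho=1-1/(2T)$, $X=[-\varepsilon,\varepsilon]$, and $I=\{j:T/2<j\le T\}$. Let $\psi$ be the odd function with $\psi'(v)=\min\{1,(2-|v|)_+\}$, and put $\chi(v)=\varepsilon\psi(v/\varepsilon)$. For $z\in\mathbb R^3$, define

$$g(z)=\big(\psi(z_1),\ \psi(z_2),\ \psi(z_3)+\chi(z_1)\chi(z_2)\big).$$

The levels are

$$f^{(1)}(z)=\tfrac12g_3(z)+\tfrac\sigma2\rho^{-2(T-1)}\chi(z_1)^2,\qquad f^{(j)}(z;\theta)=\rho\, g(z)+h_j(\theta)e_2\quad(j\ge2),\tag{3.1}$$

where level $T$ is evaluated at $z=(x,0,0)$. For $j\notin I$, take $h_j=0$ and $\Theta_j=\{0\}$. All Jacobians are returned exactly. At levels $j\in I$, the value is returned with additive noise $\omega e_2$, where $\omega\sim\mathcal N(0,1)$.

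**Lemma 3.1** (Amplification). *Suppose that each $h_j$ is $1$-Lipschitz, $|h_j|\le1$, and $|h_j(\theta_j^*)|\le\sigma/(8T^3)$. Then (3.1) satisfies parts (i), (ii), and (iv) of Assumption 2.1, and*

$$x^*=-\frac1\sigma\sum_{j\in I}\gamma_jh_j(\theta_j^*),$$

*where the weights $\gamma_j\in[T/24,T/2]$ depend only on $j$ and $T$.*

### 3.2. Minimax Lower Bounds

Let $G\sim\mathcal N(0,I_D/D)$ and $\nu(\delta)=1/(1600\delta^2)$. The next lemma shows that a displacement of length $\delta$ can stay hidden for $\nu(\delta)$ samples.

**Lemma 3.2** (Codebook). *For all $D$ above a numerical constant, there is a finite set $\mathcal C=\mathcal C_+\sqcup\mathcal C_-$ of unit vectors in $\mathbb R^D$, at pairwise distance at least $1$, with the following properties. Suppose we observe $\delta U+G_i/8$ for $i=1,\dots,n$, where $n\le\nu(\delta)$ and the $G_i$ are independent copies of $G$.*

(a) *If $U$ is uniform on $\mathcal C$, any list of at most $L$ codewords computed from the data contains $U$ with probability at most $\sqrt L\,e^{-D/200}$.*

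(b) *The laws of the data for $U$ uniform on $\mathcal C_+$ and for $U$ uniform on $\mathcal C_-$ are within total variation distance $2e^{-D/200}$.*

We take $h_j$ to be a sum of nested bumps around $\theta_j^*$ with random signs. Finding a bump requires learning calls, and reading its sign requires simulation calls. A single potential function tracks both costs.

**Theorem 3.1** (Lower Bounds). *The lower bounds in Theorem 2.1 hold whenever $N\ge64T^7/\sigma^2$. They hold for instances of the form (3.1) with $\varphi^{(j)}(\theta)=\frac12\|\theta-\theta_j^*\|^2$, additive Gaussian gradient noise, and parameter dimension $\lesssim\ln(TKM)$.*

The proofs are in e-companion Sections A.1–A.3.

### 3.3. A Fixed Instance with Affine Parameter Dependence

The preceding instances vary with the budgets, and their levels are nonsmooth in $\theta$. Neither feature is needed in the parallel regime.

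**Theorem 3.2** (Fixed Hard Instance). *For $j\in I$, let $h_j(\theta)$ in (3.1) be the first coordinate of $\theta$, and let all levels be known to the algorithm. Consider any sequence of estimators $\hat x_M$ that use at most $M$ learning calls per level. There is an instance satisfying Assumption 2.1, independent of $M$, on which*

$$\limsup_{M\to\infty}\ M\,\mathbb E|\hat x_M-x^*|^2\ \gtrsim\ \frac{T^4}{\sigma^2}.$$

*Its learning problems are $4$-smooth, have dimension $\lesssim\ln T$, and have additive Gaussian gradient noise.*

The proof is in e-companion Section A.4.

**Remark 3.1.** After $K$ iterations, m-TSCGD has made $K$ learning calls per level, so Theorem 3.2 applies to it. This is consistent with the $O(1/K)$ guarantee of YFS. It shows that the constant in that guarantee exceeds the correctly specified minimax constant by a factor of order at least $T$.

## 4. A Matching Scheme

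The scheme first locates the solution roughly and linearizes each level there. It then estimates the intercepts of these linearizations, using a few long learning runs to correct the combined bias of many short ones.

Let $\mathrm{Learn}_j(n)$ be the output of $n$ projected stochastic gradient steps on $\varphi^{(j)}$, with step-size $1/(k+1)$ at step $k$. Given an anchor $\bar y_j$, let $V_j(n,b)$ be the average of $b$ sampled values at $(\bar y_j,\theta)$, where $\theta$ comes from one run of $\mathrm{Learn}_j(n)$. Every occurrence of $V_j(n,b)$ uses fresh samples.

Choose positive integers $T=k_0\ge\dots\ge k_m$, $n_0\le\dots\le n_m$, and $b_0,\dots,b_m$. Let $J_\ell$ be independent uniform subsets of $\{1,\dots,T\}$ of size $k_\ell$, and set

$$V_j=V_j(n_0,b_0)+\sum_{\ell=1}^m\frac T{k_\ell}\mathbf 1\{j\in J_\ell\}\big[V_j(n_\ell,b_\ell)-V_j(n_{\ell-1},b_\ell)\big].\tag{4.1}$$

**Algorithm 1** (Anchored Scheme with Bias Correction)

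**Input:** SO, the budgets, $\sigma$, and the allocation $(k_\ell,n_\ell,b_\ell)_{\ell=0}^m$. Set $\Delta=N^{-1/3}$ and $n=\lfloor N/4\rfloor$.

1. Run the pilot of Section B.2 to obtain anchors $\bar y_j$, with $\bar y_T\in X$, and Jacobian estimates $\bar A_j$, with $\|\bar A_j\|\le1$.
2. Compute $\hat\theta_j=\mathrm{Learn}_j(n)$ for every $j$.
3. Compute $V_j$ by (4.1). Define $\hat y_T(x)=x$ and $\hat y_{j-1}(x)=V_j+\bar A_j^\top(\hat y_j(x)-\bar y_j)$ for $j=T,\dots,2$.
4. Let $X'=\{x\in X:\|x-\bar y_T\|\le\Delta\}$ and $x_1=\bar y_T$. For $k=1,\dots,n$, update
$$x_{k+1}=\Pi_{X'}\Big[x_k-\tfrac{2}{\sigma(k+1)}\nabla f^{(T)}_\omega(\hat y_T(x_k);\hat\theta_T)\cdots\nabla f^{(1)}_\omega(\hat y_1(x_k);\hat\theta_1)\Big].$$

**Output:** $\hat x=x_{n+1}$.

In the correctly specified regime, $\mathrm{Learn}_j$ returns $\theta_j^*$ at no cost.

**Theorem 4.1** (Upper Bounds). *Suppose that Assumption 2.1 holds and $N\ge N_0$. With the allocations in Section B.4, Algorithm 1 respects the budgets of each regime and attains the corresponding rate in Theorem 2.1.*

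The proof is in e-companion Section B.

**Remark 4.1.** The number of calls made to each level can be drawn before any data are observed. Adapting the allocation to the data therefore does not improve the minimax order.

## 5. Concluding Remarks

For strongly convex problems with nonexpansive levels, misspecification preserves the exponent of $K$ but worsens the dependence on depth. At equal budgets, the loss is of order $T$, $\sqrt T$, or $\ln^2T$, according to which samples can be moved.

Our results do not cover small budgets or nonconvex objectives. The hard instances also use limited regularity in one of two places: the levels are only Lipschitz in $\theta$, or the learning objectives have only Lipschitz gradients. Assumption 2.1 permits both. We leave open the rates when both conditions are strengthened.

# E-Companion

## A. Proofs for Section 3

### A.1. Proof of Lemma 3.1

Almost everywhere,

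$$|\psi|\le\tfrac32,\quad 0\le\psi',\chi'\le1,\quad|\psi''|\le1,\quad|\chi|\le\tfrac32\varepsilon,\quad|\chi''|\le1/\varepsilon,\quad|(\chi\chi')'|\le\tfrac32 .$$

Hence $\|g\|\le3$, $\|\nabla g\|\le1+3\varepsilon$, and $\nabla g$ is $3.5$-Lipschitz. We also have $\rho(1+3\varepsilon)\le1$ and $\rho^T\ge1/2$.

For $j\ge2$, the Jacobian therefore has norm at most $1$ and does not depend on $\theta$. The sampled value has $L^4$ norm at most $3+1+3^{1/4}<10$. At level $1$, the value is bounded by $1$, the gradient has norm at most $\frac12(1+3\varepsilon)+6\varepsilon\le1$, and the gradient is $7.75$-Lipschitz. This proves parts (i) and (ii).

Put $t_j=h_j(\theta_j^*)$, and let $(p_j,a_j,w_j)$ be the input of level $j$ for $x\in X$. Since $\sum_j|t_j|\le\varepsilon$, downward induction gives $|p_j|,|a_j|\le\varepsilon$ and $|w_j|\le T\varepsilon^2$. Thus $\psi$ and $\chi$ act as the identity, and

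$$p_j=\rho^{T-j}x,\qquad a_{j-1}=\rho a_j+t_j,\qquad w_{j-1}=\rho(w_j+p_ja_j).$$

It follows that

$$F(x)=\frac\sigma2x^2+\frac{\rho^{T-1}}2x\sum_ia_i=\frac\sigma2x^2+x\sum_{j\in I}\gamma_jt_j,\qquad\gamma_j=\frac{\rho^{T-1}}2\sum_{l=0}^{j-2}\rho^l .$$

For $j\in I$ we have $j-1\ge T/3$, so $T/24\le\gamma_j\le T/2$. The unconstrained minimizer of this quadratic has absolute value at most $1/(16T)$ and therefore lies in $X$. ∎

### A.2. Proof of Lemma 3.2

The sample mean is sufficient. After rescaling, it is distributed as $U+G/(8\delta\sqrt n)$, and $1/(8\delta\sqrt n)\ge5$. By data processing, it suffices to treat the single observation $U+5G$. Let $p_u$ be the density of $u+5G$. For a unit vector $u$, we have $\int p_u^2/p_0=e^{D/25}$.

Form each of $\mathcal C_\pm$ from $W=\lceil e^{D/20}\rceil$ independent uniform points of $\{\pm D^{-1/2}\}^D$. By Hoeffding's inequality, two such points are closer than $1$ with probability at most $e^{-D/8}$. Separation therefore fails with probability at most $2W^2e^{-D/8}$, which tends to zero.

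Let $\bar p_\pm$ be the average of $p_u$ over $\mathcal C_\pm$, and let $\bar p=\mathbb E\bar p_\pm$. By Cauchy–Schwarz,

$$\mathbb E\|\bar p_\pm-\bar p\|_1\le\Big(\int\frac{\operatorname{Var}\bar p_\pm}{p_0}\Big)^{1/2}\le\Big(\frac{e^{D/25}}W\Big)^{1/2}\le e^{-D/200}.$$

Markov's inequality shows that (b) holds with probability at least $1/2$. Fix a separated codebook satisfying (b).

For (a), let $\mathcal L$ be the list, and condition on any independent randomness used to compute it. Cauchy–Schwarz gives

$$\frac1{|\mathcal C|}\sum_u\int p_u\mathbf 1\{u\in\mathcal L\}\le\Big(\frac1{|\mathcal C|}\sum_u\int p_0\mathbf 1\{u\in\mathcal L\}\Big)^{1/2}e^{D/50}\le\sqrt L\,e^{-D/200}.\qquad∎$$

### A.3. Proof of Theorem 3.1

**Step 1: A prior on instances.** Fix $0<\delta\le N^{-1/2}$ and integers $q\ge64$ and $m\ge0$ with $q^m\le|I|$. Put $\delta_r=\delta q^{r/2}$ for $0\le r\le m$. The hypothesis on $N$ gives $\delta_m\le\sqrt{T/N}\le\sigma/(8T^3)$.

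For $j\in I$, draw independent uniform *keys* $u_{j,r}\in\mathcal C$, and set

$$c_{j,r}=\sum_{i=r}^m\delta_iu_{j,i},\qquad\theta_j^*=c_{j,0}.$$

Let $\Theta_j$ be the ball of radius $1/4$ about the origin. The learning oracle returns $\theta-\theta_j^*-G/8$. Since $\mathbb E\|G\|^4\le3$, Assumption 2.1(iii) holds. A learning call is equivalent to observing $\theta_j^*+G/8$.

For each $r$, partition $I$ into $q^r$ blocks, each of size at least $T/(4q^r)$. Give every block an independent uniform sign, independent of the keys. Let $s_{j,r}$ be the sign of the block containing $j$, and define

$$h_j(\theta)=\sum_{r=0}^ms_{j,r}B_{j,r}(\theta),\qquad B_{j,r}(\theta)=\min\Big\{\frac{\delta_r}4,\Big(\frac{\delta_r}2-\|\theta-c_{j,r}\|\Big)_+\Big\}.$$

For $i<r$, we have $\|c_{j,i}-c_{j,r}\|\le\delta_r/7$ and $\delta_i/2\le\delta_r/16$. Since $1/7+1/16<1/4$, the support of $B_{j,i}$ lies inside the ball on which $B_{j,r}=\delta_r/4$. The bumps thus vary on disjoint annuli, so $h_j$ is $1$-Lipschitz. Moreover, $|h_j|\le\delta_m$ and $h_j(\theta_j^*)=\frac14\sum_r\delta_rs_{j,r}$.

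By Lemma 3.1, every instance is admissible and $x^*$ is a linear combination of the block signs. The coefficient of a sign at scale $r$ has absolute value at least

$$\frac1\sigma\cdot\frac T{24}\cdot\frac T{4q^r}\cdot\frac{\delta_r}4=\frac{T^2\delta}{384\sigma}\,q^{-r/2}.\tag{A.1}$$

**Step 2: Locked scales.** Call scale $r$ of level $j$ *locked* while that level has received at most $\nu(\delta_r)$ learning calls. Scales unlock in decreasing order of $r$. Define an *ideal oracle* by omitting the locked terms from $h_j$ in each answer.

Run the algorithm against the real and ideal oracles with the same randomness. The two runs agree until a simulation query at some level $j$ has $B_{j,r}(\theta)>0$ for a locked scale $r$. We bound the probability of this event in the ideal run.

Fix $(j,r)$. Condition on all other keys, the signs, the algorithm's random seed, and all noise except the learning noise at level $j$. While scale $r$ is locked, so are the scales below it, and the bumps above it do not involve $u_{j,r}$. The queries made during this time therefore depend on $u_{j,r}$ only through the first $\lfloor\nu(\delta_r)\rfloor$ learning samples at level $j$.

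The open balls of radius $\delta_r/2$ about the points $c_{j,r+1}+\delta_ru$, $u\in\mathcal C$, are disjoint; here $c_{j,m+1}=0$. Each query thus tests at most one candidate key. By Lemma 3.2(a) and a union bound, the runs differ with probability at most

$$T(m+1)\sqrt{TK}\,e^{-D/200}.\tag{A.2}$$

We may assume $\hat x\in X$, so the loss is at most $1$. The Bayes risks of the two runs then differ by at most (A.2).

**Step 3: A potential for the ideal run.** Now condition on all keys, all learning samples, and the algorithm's seed. These are independent of the signs. We enlarge the history by disclosing signs according to one of two rules:

- *Early rule:* disclose $s_{j,r}$ when scale $r$ of level $j$ unlocks.
- *Late rule:* for $r\ge1$, disclose $s_{j,r}$ when scale $r-1$ of level $j$ unlocks.

Under the early rule, no simulation answer involves an undisclosed sign. Under the late rule, each answer involves at most one. Every new observation thus multiplies the posterior by a function of a single sign, so the block signs remain conditionally independent. Define

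$$P=\sum_{r=0}^m\ \sum_{\text{block signs }s\text{ at scale }r}q^{-r}\operatorname{Var}(s\mid\text{history}).$$

Initially $P=m+1$. By (A.1) and conditional independence, the ideal Bayes risk is at least

$$\Big(\frac{T^2\delta}{384\sigma}\Big)^2\,\mathbb EP_{\mathrm{final}}.\tag{A.3}$$

*Effect of simulation.* An answer that involves an undisclosed sign $s$ at scale $r$ is equivalent to $Y=as+\omega$, where $a$ is known and $|a|\le\delta_r/4$. If the current log-odds of $s$ are $2\lambda$, its new posterior mean is $\tanh(\lambda+aY)$. The expected decrease of its variance is

$$\operatorname{Var}\big(\tanh(\lambda+aY)\big)\le a^2\operatorname{Var}Y\le2a^2\le\delta_r^2.$$

Each such call therefore lowers $P$ by at most $\delta^2$ in conditional expectation.

*Effect of disclosure.* Suppose that level $j$ receives $M_j$ learning calls. Its unlocked scales satisfy $q^{-r}<1600\delta^2M_j$, so their weights $q^{-r}$ sum to at most $3200\delta^2M_j$. Since $\sum_jM_j\le TM$, disclosures lower $P$ by at most $3200\delta^2TM$ under the early rule. Under the late rule, they lower it by at most $3200\delta^2TM/q$.

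**Step 4: Parameter choices.** Each choice below satisfies $\delta^2\le1/N$ and gives $\mathbb EP_{\mathrm{final}}\ge(m+1)/2$. By (A.3), $\sigma^2$ times the ideal risk is then $\gtrsim T^4\delta^2(m+1)$.

(a) *All regimes.* Take $m=0$ and $\delta^2=1/(2TK)$. In this case only, set $\Theta_j=\{0\}$ and $h_j\equiv\delta s/4$, so that the parameters are known and nothing is locked. The at most $TK$ simulation calls lower $P$ by at most $1/2$ in expectation. The resulting bound is $T^3/K$.

(b) *Parallel regime.* Take $m=0$ and $\delta^2=1/(1600M)$. Nothing ever unlocks, so $P$ remains $1$. The bound is $T^4/M$.

(c) *Mixed regime.* Use the late rule with $m=0$, so there are no disclosures. At most $1600\delta^2TM$ levels unlock, and each receives at most $K$ simulation calls. The expected decrease of $P$ is at most $1600\delta^4TMK$. Taking $\delta^4=1/(3200TMK)$ gives the bound $T^{7/2}/\sqrt{KM}$.

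(d) *Mixed and pooled regimes.* Use the early rule with $q=64$, $m=\lfloor\log_q|I|\rfloor$, and $\delta^2=(m+1)/(6400TM)$. The bound is $T^3(m+1)^2/M\asymp T^3\ln^2T/M$. This proves the pooled rate when $M\le K$.

(e) *Pooled regime with $M>K$.* Use the late rule with $q=64\lceil M/K\rceil$ and $m=\lfloor\log_q|I|\rfloor$. The expected decrease of $P$ is at most

$$\delta^2(TK+3200TM/q)\le51\delta^2TK.$$

Take $\delta^2=(m+1)/(102TK)$. The bound is $T^3(m+1)^2/K$, and $m+1\asymp1+\ln T/\ln(2+M/K)$.

In cases (b)–(e), the ideal risk is $\gtrsim1/(TKM)$. Taking $D$ to be a large numerical multiple of $\ln(TKM)$ makes (A.2) at most half of the bound obtained. Finally, the worst-case risk is at least each Bayes risk, and the maximum of at most three terms is comparable to their sum. ∎

### A.4. Proof of Theorem 3.2

**Step 1: A Lipschitz label.** Let $\eta_r=4^{-r}\sigma/(8T^3)$ for $r\ge1$, and write $s(u)=\pm1$ for $u\in\mathcal C_\pm$. To a sequence of codewords $(u_r)$, associate

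$$\mu=\sum_r\eta_ru_r,\qquad t(\mu)=\frac1{12}\sum_r\eta_rs(u_r).$$

If two sequences first differ at index $r$, then

$$\|\mu-\mu'\|\ge\eta_r-2\sum_{i>r}\eta_i=\frac{\eta_r}3,\qquad|t(\mu)-t(\mu')|\le\frac{2\eta_r}9 .$$

Hence $t$ is well defined and $2/3$-Lipschitz on the compact set $\mathcal M$ of all such $\mu$.

**Step 2: The label as a coordinate of a minimizer.** We use Theorem 4 of Taylor et al. (2017) in the following equivalent form. Given finitely many triples $(\theta_i,v_i,\Phi_i)$, there is a $1$-strongly convex, $4$-smooth function with gradient $v_i$ and value $\Phi_i$ at each $\theta_i$ if and only if, for all $i,k$,

$$\Phi_i-\Phi_k-\langle v_k,\theta_i-\theta_k\rangle\ge\tfrac12\|\theta_i-\theta_k\|^2+\tfrac16\|v_i-v_k-(\theta_i-\theta_k)\|^2 .$$

Apply this to the points $(t(\mu),\mu)$, with gradients $(0,2\mu)$ and values $\|\mu\|^2$. The left side equals $\|\mu-\mu'\|^2$. The right side equals

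$$\tfrac23\big(|t(\mu)-t(\mu')|^2+\|\mu-\mu'\|^2\big)\le\tfrac{26}{27}\|\mu-\mu'\|^2.$$

Take interpolants on increasing finite subsets of $\mathcal M$ with dense union. They agree in value and gradient at a common point, and their gradients are $4$-Lipschitz. The Arzelà–Ascoli theorem gives a $1$-strongly convex, $4$-smooth limit $\Phi$. By continuity, $\nabla\Phi(t(\mu),\mu)=(0,2\mu)$ for every $\mu\in\mathcal M$.

For $j\in I$ and $\mu_j\in\mathcal M$, let $\Theta_j\subset\mathbb R^{1+D}$ be the ball of radius $1/16$ about the origin, and set

$$\varphi^{(j)}(\theta)=\Phi(\theta)-2\langle(0,\mu_j),\theta\rangle,\qquad\nabla\varphi^{(j)}_\xi(\theta)=\nabla\Phi(\theta)-2(0,\mu_j+G/8).$$

The minimizer is $\theta_j^*=(t(\mu_j),\mu_j)$. The sampled gradient has $L^4$ norm at most $1/2+3^{1/4}/4<1$, and Lemma 3.1 applies. Since $\Phi$ is common to all instances, a learning call reveals only $\mu_j+G/8$.

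**Step 3: One prior for all budgets.** Choose $D\asymp\ln T$ such that Lemma 3.2 applies and $2Te^{-D/200}\le1/2$. Draw independent uniform signs $S_r$. Given these, draw the codewords $u_{j,r}$ independently and uniformly from $\mathcal C_{S_r}$. Then

$$x^*=-\frac\Gamma{12\sigma}\sum_r\eta_rS_r,\qquad\Gamma=\sum_{j\in I}\gamma_j\ge\frac{T^2}{48}.$$

For $M>\nu(\eta_1)$, let $r$ be the first index with $\nu(\eta_r)\ge M$. Then $\eta_r^2\ge1/(25600M)$. Put $a_M=\Gamma\eta_r/(12\sigma)$.

Condition on the signs and codewords at all other scales. The two possible values of $x^*$ are $2a_M$ apart. By Lemma 3.2(b), the corresponding joint laws of the first $M$ samples of all learners are within total variation distance $1/2$. Hence the prior probability that $|\hat x_M-x^*|\ge a_M$ is at least $1/4$.

Let $\pi_M\in[0,1]$ be the probability of this event given the instance. The reverse Fatou lemma gives $\mathbb E\limsup_M\pi_M\ge1/4$, so some instance has $\limsup_M\pi_M\ge1/4$. Since $Ma_M^2\gtrsim T^4/\sigma^2$, the claim follows. ∎

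## B. Proof of Theorem 4.1

### B.1. Preliminaries

Let $y_T(x)=x$ and $y_{j-1}(x)=f^{(j)}(y_j(x);\theta_j^*)$. All mean Jacobians have norm at most $1$, so each $y_j$ is $1$-Lipschitz. Telescoping the product in the chain rule gives

$$\big\|\nabla f^{(T)}(z_T;\theta_T)\cdots\nabla f^{(1)}(z_1;\theta_1)-\nabla F(x)\big\|\le10\sum_j\big(\|z_j-y_j(x)\|+\|\theta_j-\theta_j^*\|\big).\tag{B.1}$$

In particular, $\nabla F$ is $L$-Lipschitz with $L=10T$. Since $\|\nabla F\|\le1$, strong convexity gives $\operatorname{diam}X\le2/\sigma$.

For each learner, $\langle\nabla\varphi^{(j)}(\theta),\theta-\theta_j^*\rangle\ge\|\theta-\theta_j^*\|^2$. Its mean squared error $e_k$ before step $k$ therefore satisfies $e_1\le1$ and

$$e_{k+1}\le\frac{k-1}{k+1}e_k+\frac1{(k+1)^2}.$$

Induction gives $e_k\le1/k$, and so

$$\mathbb E\|\mathrm{Learn}_j(n)-\theta_j^*\|^2\le1/n.\tag{B.2}$$

### B.2. The Pilot

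**Lemma B.1.** *Using at most $N/4$ calls of each kind per level, one can compute $(\bar y_j,\bar A_j)_j$, with $\bar y_T\in X$ and $\|\bar A_j\|\le1$, such that the event*

$$\mathcal G=\big\{\|\bar y_j-y_j(x^*)\|\le\Delta\ \text{ and }\ \|\bar A_j-\nabla f^{(j)}(y_j(x^*);\theta_j^*)\|\le\Delta\ \text{ for all }j\big\}$$

*has probability $1-O(N^{-6/5})$.*

*Proof.* We first describe one trial. Put $\tilde\theta_j=\mathrm{Learn}_j(\lfloor N/28\rfloor)$, $n'=\lceil N^{1/30}\rceil$, and $b=\lfloor N/(28(n'+1))\rfloor$.

A *sweep* at $x$ starts from $z_T=x$. For $j=T,\dots,1$, it makes $b$ calls at $(z_j,\tilde\theta_j)$. It sets $z_{j-1}$ to the average value, and $A_j$ to the Frobenius projection of the average Jacobian onto $\{A:\|A\|\le1\}$. By (B.2), Assumption 2.1, and induction over the levels, both $z_j-y_j(x)$ and $A_j-\nabla f^{(j)}(y_j(x);\theta_j^*)$ have $L^2$ norm $O(b^{-1/2})$ for $j\ge1$. So does $A_T\cdots A_1-\nabla F(x)$. These bounds also hold when $x$ depends on earlier samples.

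Perform $n'$ updates $x\leftarrow\Pi_X[x-\sigma L^{-2}A_T\cdots A_1]$, each with a fresh sweep. With exact gradients, this map fixes $x^*$ and contracts $X$ by the factor $(1-\sigma^2/L^2)^{1/2}$. By Minkowski's inequality, the final $L^2$ distance to $x^*$ is at most

$$\frac2\sigma e^{-n'\sigma^2/(2L^2)}+O(b^{-1/2})=O(N^{-29/60}).$$

One more sweep produces a tuple $(z_j,A_j)_{j\ge1}$. Measure the distance between tuples by the largest distance between corresponding components. By Markov's inequality, this tuple is farther than $\Delta/3$ from the target in $\mathcal G$ with probability $O(N^{-29/30+2/3})=O(N^{-3/10})$.

Run seven independent trials. Select a tuple that is within $2\Delta/3$ of at least four tuples, counting itself; if there is none, select the first. Suppose that at least four trials are within $\Delta/3$ of the target. Then an eligible tuple exists, and every eligible tuple is within $\Delta$ of the target. Four or more trials fail with probability $O(N^{-6/5})$. ∎

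### B.3. From Intercept Errors to Solution Errors

Let $\zeta_j=V_j-f^{(j)}(\bar y_j;\theta_j^*)$ for $j\ge2$. The estimate $V_1$ is never used.

**Lemma B.2.** *Suppose that, conditionally on the pilot,*

$$\mathbb E\Big\|\sum_{j\ge2}C_j\zeta_j\Big\|^2\le\mathcal E\tag{B.3}$$

*for all fixed matrices $C_j$ of compatible sizes with $\|C_j\|\le1$. Then*

$$\mathbb E\|\hat x-x^*\|^2\lesssim\frac{T^2}{\sigma^2}\Big(\mathcal E+\frac1N\Big)+O(N^{-6/5}).$$

*Proof.* The complement of $\mathcal G$ contributes $O(N^{-6/5})$, because $\operatorname{diam}X\le2/\sigma$. We now work on $\mathcal G$, where $x^*\in X'$.

For $x\in X'$, the segment from $\bar y_j$ to $y_j(x)$ has length at most $3\Delta$ and stays within $2\Delta$ of $y_j(x^*)$. On this segment, $\nabla f^{(j)}(\cdot;\theta_j^*)$ differs from $\bar A_j$ by at most $21\Delta$. Therefore

$$\hat y_{j-1}(x)-y_{j-1}(x)=\zeta_j+\bar A_j^\top\big(\hat y_j(x)-y_j(x)\big)+R_j(x),\qquad\|R_j(x)\|\le63\Delta^2 .$$

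Unrolling this recursion gives

$$\sup_{x\in X'}\|\hat y_j(x)-y_j(x)\|\le\Big\|\sum_{i>j}\bar A_{j+1}^\top\cdots\bar A_{i-1}^\top\zeta_i\Big\|+63T\Delta^2 .$$

Condition on Steps 1–3 of Algorithm 1. Given $x_k$, the sampled Jacobians in Step 4 are independent. Their product has second moment at most $1$, and its mean is the product of their means. Let $\beta$ be the supremum over $X'$ of the norm of its bias as an estimate of $\nabla F$. By (B.1)–(B.3) and Minkowski's inequality,

$$\mathbb E[\beta^2\mathbf 1_{\mathcal G}]\lesssim T^2\mathcal E+T^2/N+O(\Delta^4).$$

Let $e_k$ now denote the conditional mean of $\|x_k-x^*\|^2$, and put $\alpha_k=2/(\sigma(k+1))$. Strong convexity and Young's inequality give

$$e_{k+1}\le(1-\alpha_k\sigma)e_k+\alpha_k\beta^2/\sigma+\alpha_k^2 .$$

Multiplying by $k(k+1)$ and summing yields $e_{n+1}\le\sigma^{-2}(\beta^2+4/n)$. Since $\Delta^4=N^{-4/3}$, the claim follows. ∎

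### B.4. The Allocations

Condition on the pilot. The mean of $V_j(n,b)$ does not depend on $b$. By (B.2), for $j\ge2$ its bias is at most $n^{-1/2}$ and its mean squared error is at most $1/n+100/b$. The expectations in (4.1) telescope, so $\|\mathbb E\zeta_j\|\le n_m^{-1/2}$.

Write $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$. For independent vectors $Z_j$ and an independent uniform subset $J$ of size $k$,

$$\operatorname{Var}\Big(\sum_{j\in J}Z_j\Big)\le\frac kT\sum_j\mathbb E\|Z_j\|^2 .$$

This follows by conditioning on $J$, because sampling the vectors $\mathbb EZ_j$ without replacement has no larger variance than sampling them with replacement. The stages of (4.1) are independent. Hence (B.3) holds with

$$\mathcal E\lesssim\frac{T^2}{n_m}+\sum_{\ell=0}^m\frac{T^2}{k_\ell}\Big(\frac1{n_{\ell-1}}+\frac1{b_\ell}\Big),\qquad n_{-1}:=n_0 .$$

For an integer $q\ge2$, choose

$$k_\ell=\Big\lceil\frac T{q^\ell}\Big\rceil,\qquad n_\ell=\Big\lfloor\frac{TM}{8(m+1)k_\ell}\Big\rfloor\ \ (\ell<m),\qquad n_m=\Big\lfloor\frac{TM}{8k_m}\Big\rfloor .$$

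Step 3 then makes at most $2\sum_\ell k_\ell n_\ell\le TM/2$ learning calls. Since $k_{\ell-1}\le qk_\ell$,

$$\mathcal E\lesssim\frac{Tk_m}M+\frac{qT(m+1)^2}M+\sum_{\ell=0}^m\frac{T^2}{k_\ell b_\ell}.\tag{B.4}$$

Steps 1, 2, and 4 together make at most $N/2$ calls of each kind per level. It remains to choose $q$, $m$, and $b_\ell$ so that Step 3 uses at most half of each budget.

(a) *Correctly specified regime.* Take $m=0$ and $b_0=\lfloor K/2\rfloor$. The $\zeta_j$ are independent and centered, so $\mathcal E\lesssim T/K$.

(b) *Parallel regime.* Take $q=2$, $m=0$, and $b_0=\lfloor K/2\rfloor$. Each learner receives $\lfloor M/8\rfloor$ calls in Step 3, and (B.4) gives $\mathcal E\lesssim T^2/M+T/K$.

(c) *Mixed regime.* Take $q=2$ and $k_*=\sqrt{TM/K}$. If $k_*\ge T$, use the allocation in (b), which then gives $\mathcal E\lesssim T/K$.

Otherwise, let $m\ge1$ be the first index with $k_m\le\max\{1,k_*\}$. Then $k_*/2\le k_m\le1+k_*$, $m\le\lceil\log_2T\rceil$, and $k_\ell\ge2^{m-\ell-1}k_m$. Set $b_\ell=\lfloor2^{-(m-\ell)/2}K/16\rfloor$. Each level receives at most $2\sum_\ell b_\ell\le K/2$ simulation calls in Step 3. The last sum in (B.4) is $\lesssim T^2/(k_mK)$, so

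$$\mathcal E\lesssim\frac{T^{3/2}}{\sqrt{KM}}+\frac{T\ln^2T}M .$$

(d) *Pooled regime.* Take $q=1+\lceil M/K\rceil$, $m=\lceil\log_qT\rceil$, and $b_\ell=\lfloor TK/(4(m+1)k_\ell)\rfloor$. Then $k_m=1$, and Step 3 makes at most $2\sum_\ell k_\ell b_\ell\le TK/2$ simulation calls. Since $q/M\le2/M+1/K$,

$$\mathcal E\lesssim T(m+1)^2\Big(\frac1K+\frac1M\Big),\qquad m+1\asymp1+\frac{\ln T}{\ln(2+M/K)} .$$

Finally, choose $N_0\ge64T^7/\sigma^2$, polynomial in $(T,d,1/\sigma)$, so that for $N\ge N_0$ every rounded sample size is positive and the remainder in Lemma B.2 is at most $1/N$. Substituting (a)–(d) into Lemma B.2 proves Theorem 4.1. Together with Theorem 3.1, this proves Theorem 2.1. ∎
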